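\documentclass{article}
\usepackage{times,url}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\e{\varepsilon}
\def\vp{\varphi}
\def\tl{\tilde\lambda}
\def\K{\mathcal K}
\def\M{\mathcal M}
\def\cL{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}

\title{The Optimal Complexity of Two-Level Gradient-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the minimization of a loss that depends on $m$ parameters through the fixed point of a $(1-\alpha)$-contraction of huge dimension, as in learning Supervised PageRank. The contraction can be evaluated, but its derivatives and adjoints are unavailable. The usual two-level methods pay the product of the outer and inner complexities, about $m\alpha^{-1}\e^{-2}$ evaluations for an $\e$-stationary point. We show that this product is not optimal. For smooth contractions in a Euclidean norm, with large $m$ and an arbitrarily small oracle error, the optimal number of evaluations is $m(\e^{-2}+\alpha^{-1}\e^{-5/3})$ up to a logarithm. For the class of $q$-smooth norms, the exponent $5/3$ becomes $(3q-1)/(2q-1)$, so the product is optimal when the norm is arbitrary. The upper bound is attained by a deterministic method that learns the adjoint vector from its own failed steps. The lower bound holds for all randomized methods. We also improve on the product for convex objectives and for Supervised PageRank with log-smooth weights.
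\end{abstract}

\section{Introduction}

Many models define their output as the fixed point of a map with tunable parameters. In Supervised PageRank, the map is one step of a random walk with restart probability $\alpha$, and the parameters are weights of node and edge features. Steady states of simulators and equilibrium networks~[8] are other examples. The state is typically much larger than the parameter vector, and often only the map itself can be evaluated.

For Supervised PageRank, Bogolubsky et al.~[1,~2] proposed a two-level method. Its lower level iterates the map about $\alpha^{-1}\ln(1/\e)$ times to obtain one inexact value of the loss. Its upper level passes these values to a gradient-free method~[7,~14]. As observed in~[1], the total cost is the product of the costs of the two levels. Up to logarithms, this gives $m\alpha^{-1}\e^{-1/2}$ for a convex objective with the fast method stated in~[1], and $m\alpha^{-1}\e^{-2}$ for a stationary point of a nonconvex one. Recent work~[16] optimizes the accuracy of the individual values in this scheme.

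Lower bounds are known for each level separately: see~[6] for gradient-free convex optimization and~[5] for linear systems. For bilevel problems, they are known when derivatives are available~[11]. These results do not show that the two gradient-free costs must multiply. Each evaluation of the map returns a whole state vector, whereas the two-level scheme keeps one number per fixed point.

In our paper, we determine the complexity of the two-level problem as a whole. Our first contribution (Sections~\ref{method} and~\ref{learn}) is a method that removes the factor $\alpha^{-1}$ from the leading term. In a Euclidean norm, it makes $O(\e^{-2})$ gradient steps on a cheap model and returns to the lower level only $O(\e^{-5/3})$ times. Our second contribution (Section~\ref{lower}) is a matching lower bound. It allows arbitrary queries, so it covers warm starts, single-loop schemes and extrapolation of the iterates. To our knowledge, neither bound was known.

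Several ingredients come from earlier work. Correcting a functional by an adjoint-weighted residual is classical~[15] and is used in trust-region methods~[13]. There the adjoint equation is solved, which our oracle does not permit. Derivative-free methods that model a vector output appear in~[4]. We learn the adjoint by a perceptron for a moving target, as in~[10]. Learning from rejected steps is used for Hessians in~[12]. The hard function uses the hidden chain and the soft projection of~[3].

Section~\ref{model} defines the model, and Section~\ref{optimal} states the problem and the main result. Section~\ref{method} describes the parts of the method, and Section~\ref{learn} estimates its complexity. Section~\ref{lower} contains the lower bound, and Section~\ref{concl} lists what remains open. Proofs not given in the text are in the Appendix.

\section{Model description}\label{model}

We write $|\cdot|$ for Euclidean norms. The state space $\R^p$ has a known norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Pairs $(\vp,x)\in\R^m\times\R^p$ have the norm $|\vp|+\|x\|$, and linear maps have the induced norms. All constants $c$, $C$, $c_i$, $C_i$ and those in $O(\cdot)$ are positive and absolute.

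Let $\alpha\in(0,1/2]$. A model consists of differentiable maps $T:\R^m\times\R^p\to\R^p$ and $\ell:\R^m\times\R^p\to\R$ such that
\begin{itemize}
\item[(A1)] $\|D_xT\|\le1-\alpha$, $\|D_\vp T\|\le\alpha$ and $\|D_x\ell\|_*\le1$;
\item[(A2)] $D_xT$ and $D_\vp T$ are $\alpha$-Lipschitz, and $D_x\ell$ and $D_\vp\ell$ are $1$-Lipschitz.
\end{itemize}
The state $\pi(\vp)$ and the objective are defined by
$$
\pi(\vp)=T(\vp,\pi(\vp)),\qquad f(\vp)=\ell(\vp,\pi(\vp)).
$$
The factors $\alpha$ fix the units so that $\nabla f$ is $O(1)$-Lipschitz for every $\alpha$. Other constants reduce to these by scaling (see Section~\ref{learn}). Supervised PageRank corresponds to the norm $\|\cdot\|_1$ and
\begin{equation}\label{pr}
T(\vp,x)=\alpha\pi^0(\vp)+(1-\alpha)P(\vp)^Tx,
\end{equation}
where $\pi^0$ is the restart distribution and $P$ is the transition matrix.

For $q\in[1,2]$, put $\psi(w)=\|w\|^q/q$. We call the norm {\it $q$-smooth} if
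\begin{equation}\label{smooth}
\psi(w+v)\le\psi(w)+\la\nabla\psi(w),v\ra+2\|v\|^q\quad\text{for all }w,v,
\end{equation}
where $\nabla\psi$ is a subgradient. Every norm is $1$-smooth, and Euclidean norms are $2$-smooth. The map $w\mapsto|w|^{q-2}w$ is $(q-1)$-H\"older with constant at most $2$. Hence the norm $\|\cdot\|_q$ and the block norms $(\sum_j|x_j|^q)^{1/q}$ are $q$-smooth.

\section{Learning problem statement}\label{optimal}

A {\it call} to the oracle at $(\vp,x)$ returns $T(\vp,x)$ and $\ell(\vp,x)$, each with an error at most $\delta(1+\|x\|)$. The errors are otherwise arbitrary and may depend on earlier calls. We count calls and seek bounds independent of the hidden dimension $p$. Assume that
\begin{itemize}
\item[(A3)] $\|\pi(0)\|\le1$ and $f(0)-\inf f\le\Delta$, where $\Delta\ge1$.
\end{itemize}
Given $\e\in(0,1/2]$, the goal is to find $\vp$ with $|\nabla f(\vp)|\le\e$.

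Theorems~\ref{th_up} and~\ref{th_low} together give the main result. Let $\e\le c$, $0<\delta\le(\alpha\e/(m\Delta))^C$ and $m\ge C\Delta\e^{-2}\ln(\Delta/(\alpha\e))$. Then the optimal worst-case number of calls, over all $p$ and all $q$-smooth norms, is
\begin{equation}\label{main}
m\Delta\left(\e^{-2}+\alpha^{-1}\e^{-\frac{3q-1}{2q-1}}\right)
\end{equation}
up to constants and a factor $\ln\frac1{\alpha\e}$ in the second term.

The central object is the {\it adjoint}, the linear functional
$$
\lambda(\vp)=\alpha\,D_x\ell\,(I-D_xT)^{-1},
$$
where the derivatives are taken at $(\vp,\pi(\vp))$. The oracle gives no products with the transpose of $D_xT$, so the usual iteration for $\lambda$ is unavailable.

In the upper bounds, we compute derivatives by finite differences. Suppose that a function of $m$ variables has an $O(1)$-Lipschitz derivative and is evaluated with error $\delta'$. Then $m+1$ values with step $\sqrt{\delta'}$ give its derivative with error $O(\sqrt{m\delta'})$. The norms of our queries and the inverses of all required accuracies are polynomial in $m\Delta/(\alpha\e)$. Thus these accuracies are attainable when
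\begin{equation}\label{delta}
\delta\le\left(\frac{\alpha\e}{m\Delta}\right)^C,
\end{equation}
which we assume until Section~\ref{lower}.

\begin{Lm}\label{lm_basic}
We have $\|D\pi\|\le1$ and $\|\lambda\|_*\le1$. The maps $D\pi$ and $\lambda$ are $4$-Lipschitz, and $\nabla f$ is $O(1)$-Lipschitz. Starting within distance $O(1)$ of $\pi(\vp)$, one can compute $\pi(\vp)$, $D\pi(\vp)$, $f(\vp)$ and $\nabla f(\vp)$ with accuracy $\nu\le1/2$ in $O(m\alpha^{-1}\ln(1/\nu))$ calls.
\end{Lm}

We call this computation a {\it solve}. The aim is to make far fewer solves than gradient steps.

\section{Gradient-free methods with a learned adjoint}\label{method}

Fix a point $\vp$, the {\it anchor}, and approximations $x$ and $J$ of $\pi(\vp)$ and $D\pi(\vp)$. For a guess $\tl$ of the adjoint, define the residual and the local model by
$$
\rho(s)=\frac{T(\vp+s,x+Js)-(x+Js)}{\alpha},\qquad
f_{\tl}(s)=\ell(\vp+s,x+Js)+\la\tl,\rho(s)\ra .
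$$
A value of the local model costs one call. With the correct adjoint, its error is of third order, although $f$ need not have second derivatives.

\begin{Lm}\label{lm_model}
Let $r\le1$, let $x$ and $J$ have errors at most $\alpha r^2$, and let $\lambda=\lambda(\vp)$. There is $C_0\ge1$ such that, for $|s|\le r$,
\begin{align*}
|f_\lambda(s)-f(\vp+s)|&\le C_0r^3,& |\nabla f_\lambda(s)-\nabla f(\vp+s)|&\le C_0r^2,\\
\|\rho(s)\|&\le C_0r^2,& \|D\rho(s)\|&\le C_0r.
\end{align*}
Moreover, $\nabla f_{\tl}$ is $C_0$-Lipschitz whenever $\|\tl\|_*\le1$.
\end{Lm}

Since the residual is small, a wrong prediction of the local model reveals a direction in which $\tl$ is far from $\lambda$. Algorithm~\ref{trial} exploits this. Here $c_0\le1/(100C_0)$ is a sufficiently small constant.

\begin{algorithm}[h!]
\caption{Trial}\label{trial}
\begin{algorithmic}
\STATE {\bfseries Input:} Anchor $\vp$, target $\eta\le1$, radius $r$ with $r^2\le c_0\eta$, guess $\tl$ with $\|\tl\|_*\le1$.
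\STATE Make a solve at $\vp$. All solves have accuracy $\nu=(\alpha\eta r)^2$.
\STATE Set $s=0$ and $n=\lceil8C_0r/\eta\rceil$.
\FOR{$i=1,\dots,n$}
\STATE Compute $\hat g$ within $\eta/100$ of $\nabla f_{\tl}(s)$.
\IF{$|\hat g|\le\eta/2$}
\STATE Make a solve at $\vp+s$, and let $g$ be the computed gradient of $f$.
\STATE If $|g|\le0.9\eta$, return {\it stationary} and $\vp+s$.
\STATE Otherwise, return {\it mistake} and $v=D\rho(s)g/(3C_0r|g|)$.
\ENDIF
\STATE Set $s=s-(r/n)\hat g/|\hat g|$.
\ENDFOR
\STATE Make a solve at $\vp+s$.
\STATE If the computed decrease of $f$ is at least $0.2\eta r$, return {\it success} and $\vp+s$.
\STATE Otherwise, return {\it mistake} and $v=(\rho(s)-\rho(0))/(3C_0r^2)$.
\end{algorithmic}
\end{algorithm}

\begin{Lm}\label{lm_trial}
A trial makes $O\big(mr/\eta+m\alpha^{-1}\ln\frac1{\alpha\eta r}\big)$ calls and has $|s|\le r$. Its outcomes have the following properties.
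\begin{itemize}
\item Stationary: $|\nabla f(\vp+s)|\le\eta$.
\item Success: $f(\vp+s)\le f(\vp)-\eta r/8$.
\item Mistake: $\|v\|\le1$ and $\la\lambda(\vp)-\tl,v\ra\ge c_0\eta/r$.
\end{itemize}
\end{Lm}

We call $\la\lambda(\vp)-\tl,v\ra$ the {\it margin} of the mistake. Let $q>1$, and suppose that all margins are at least $\theta$. We keep a vector $w$, initially zero, and use the guess $\tl=\nabla\psi(w)$. After each mistake, we set
\begin{equation}\label{update}
w:=\frac{w+\gamma v}{\max\{1,\|w+\gamma v\|\}},\qquad\gamma=(\theta/4)^{1/(q-1)}.
\end{equation}
Note that $\|\tl\|_*=\|w\|^{q-1}\le1$.

\begin{Lm}\label{lm_learn}
If the anchor travels a total distance $d$, then the number of mistakes is at most $(1+4d)(4/\theta)^{q/(q-1)}$.
\end{Lm}

\begin{proof}
The potential $\Psi=\psi(w)-\la\lambda(\vp),w\ra$ starts at $0$ and is at least $-1$. By Lemma~\ref{lm_basic}, the moves of the anchor increase it by at most $4d$ in total. By~\eqref{smooth}, adding $\gamma v$ to $w$ decreases it by at least $\gamma\theta-2\gamma^q=2(\theta/4)^{q/(q-1)}$. The normalization does not increase it, because its derivative along a ray at radius $t\ge1$ is at least $t^{q-1}-1\ge0$.
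\end{proof}

\section{Solving the learning problem}\label{learn}

A larger radius reduces the number of successes needed, but it also reduces the margins. Algorithm~\ref{alg_main} balances these effects.

\begin{algorithm}[h!]
\caption{Two-level method with a learned adjoint}\label{alg_main}
\begin{algorithmic}
\STATE Set $\vp=0$, $w=0$, $r=(c_0\e/4)^{q/(2q-1)}$ and $\theta=c_0\e/r$.
\REPEAT
\STATE Run a trial with anchor $\vp$, target $\e$, radius $r$ and guess $\nabla\psi(w)$.
\STATE After a mistake, apply~\eqref{update}. Otherwise, move $\vp$ to the returned point.
\UNTIL{the outcome is {\it stationary}}
\STATE {\bfseries Output:} $\vp$.
\end{algorithmic}
\end{algorithm}

\begin{Th}\label{th_up}
Assume (A1)--(A3) and~\eqref{delta}, and let the norm be $q$-smooth. Then Algorithm~\ref{alg_main} returns $\vp$ with $|\nabla f(\vp)|\le\e$ after
$$
O\left(m\Delta\e^{-2}+m\Delta\,\alpha^{-1}\e^{-\frac{3q-1}{2q-1}}\ln\frac1{\alpha\e}\right)
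$$
calls.
\end{Th}

\begin{proof}
We have $c_0\e/4\le r\le(c_0\e/4)^{2/3}$, so $r^2\le c_0\e$. There are at most $8\Delta/(\e r)$ successes, so the anchor travels at most $8\Delta/\e$ before the last trial. If $q=1$, then $\theta=4$ and there are no mistakes, since a margin is at most $2$. If $q>1$, then $(4/\theta)^{q/(q-1)}=1/r$, and Lemma~\ref{lm_learn} allows $O(\Delta/(\e r))$ mistakes. Hence there are $O(\Delta/(\e r))$ trials, and Lemma~\ref{lm_trial} gives the bound.
\end{proof}

Suppose instead that the bound on $D_\vp T$ and the Lipschitz constants are $1$, as is customary in bilevel optimization. The substitution $x=\alpha x'$, $\vp=\alpha^2\vp'$, $T'=T/\alpha$, $\ell'=\ell/\alpha$ gives (A1) and (A2), with $\e'=\alpha\e$ and $\Delta'=\Delta/\alpha$. One preliminary solve and a shift of $x'$ give (A3). Up to logarithms, the product bound is then $m\Delta\alpha^{-4}\e^{-2}$, whereas Theorem~\ref{th_up} with $q=2$ gives $m\Delta(\alpha^{-3}\e^{-2}+\alpha^{-11/3}\e^{-5/3})$.

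The same trials improve on the product $m\alpha^{-1}\e^{-1/2}$ in the convex case.

\begin{Th}\label{th_cvx}
In the setting of Theorem~\ref{th_up}, let $q=2$, and let $f$ be convex with a minimizer $\vp^*$, $|\vp^*|\le1$. Then a deterministic method finds $\vp$ with $f(\vp)-f(\vp^*)\le\e$ in
$$
O\left(m\big(\alpha^{-1/2}\e^{-1/2}+\alpha^{-1}\e^{-2/5}\big)\ln^2\frac1{\alpha\e}\right)
$$
calls.
\end{Th}

PageRank contracts in $\|\cdot\|_1$, for which Theorem~\ref{th_up} gives no gain. However, its residuals are dominated entrywise by a slowly varying measure, and this restores the Euclidean exponents.

\begin{Th}\label{th_pr}
Let $T$ be given by~\eqref{pr}, with twice continuously differentiable entries. Suppose that, for some $\Lambda\ge1$ and all $\vp,i,j$,
$$
|\nabla\pi^0_i|,\ \|\nabla^2\pi^0_i\|\le\pi^0_i,\qquad
|\nabla P_{ij}|,\ \|\nabla^2P_{ij}\|\le\alpha P_{ij},\qquad \pi_i\ge e^{-\Lambda}.
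$$
Let $\ell$ satisfy (A1) and (A2) in the norm $\|\cdot\|_1$ for $\|x\|_1\le10$, let (A3) hold, and let $\delta\le(\alpha\e e^{-\Lambda}/(m\Delta))^C$. Then the bounds of Theorems~\ref{th_up} and~\ref{th_cvx} for $q=2$ hold with an extra factor $O(\Lambda^4)$, the latter under its assumptions on $f$.
\end{Th}

This covers the linear weights of~[1] with positive features, if the node and edge coefficients are written as $e^{c\vp_1}$ and $e^{c\alpha\vp_2}$ entrywise. Indeed, $\ln\pi^0_i$ and $\ln P_{ij}$ are then differences of log-sum-exp functions wherever the entries are nonzero. The squared hinge loss of~[1] is covered after scaling. Note that our bounds use the smoothness of $T$, whereas~[1] assumes only the smoothness of $f$.

\section{Lower complexity bounds}\label{lower}

\begin{Th}\label{th_low}
Let $q\in[1,2]$, $\alpha\le1/2$, $\e\le c$, $\Delta\ge1$, $\delta>0$ and $m\ge C\Delta\e^{-2}\ln(\Delta/(\alpha\e))$. There are a dimension $p$ and a $q$-smooth norm on $\R^p$, Euclidean if $q=2$, with the following property. Consider a randomized method that finds an $\e$-stationary point with probability at least $1/2$ for every model satisfying (A1)--(A3) and every admissible oracle. Its worst-case number of calls is at least $c$ times~\eqref{main}.
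\end{Th}

The hard map has the form $(1-\alpha)Ax+\alpha b(\vp)$ with a fixed matrix $A$. The objective forces the method to find a sequence of {\it keys}, which are vectors of dimension about $m/2$. Each key is the steady-state response of a hidden delay line. A method may send many signals through a line at once, so we must exclude a cost of only $m+\alpha^{-1}$ per key. The next lemma does this.

Let $V(y_1,\dots,y_n)=(y_2,\dots,y_n,0)$ be the backward shift on $(\R^k)^n$. For a subspace $\M$ with orthogonal projector $\Pi$, define a seminorm on $\R^n$ by
$$
|e|_\M^2=\tr\big(\Pi\,(ee^T\otimes I_k)\big).
$$

\begin{Lm}\label{lm_trace}
If $V\M\subset\M$ and $e=(t,t^2,\dots,t^n)$ with $0\le t\le1$, then $|e|^2_\M\le\dim\M$.
\end{Lm}

\begin{proof}
The restriction of $V$ to $\M$ is nilpotent. Hence $\tr(\Pi V^d)=\tr(\Pi(V^T)^d)=0$ for $d\ge1$. For the Toeplitz matrix $\Omega=(t^{|i-j|})$, this gives $\tr(\Pi(\Omega\otimes I_k))=\dim\M$. Finally, $\Omega-ee^T\succeq0$, since it is the covariance matrix of the sequence $X_0=0$, $X_i=tX_{i-1}+\sqrt{1-t^2}\,Z_i$ with independent standard normal $Z_i$.
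\end{proof}

For $t=1-\alpha$ and large $n$, $|e|^2$ is of order $\alpha^{-1}$. So a shift-invariant subspace needs dimension of order $k/\alpha$ to capture a constant share of the $k$-dimensional space $e\otimes\R^k$. We show in the Appendix that forward evaluations explore only such subspaces.

\section{Conclusion}\label{concl}

We have found, up to a logarithm, the complexity of reaching a stationary point of a smooth fixed-point model without derivatives. The product of the inner and outer complexities is optimal for arbitrary norms. In every $q$-smooth norm with $q>1$, it can be improved polynomially by learning the adjoint.

Some questions remain open. Our lower bound needs large $m$ and $\delta>0$, with $p$ depending on $\delta$. For $q<2$ it uses a block norm, and it makes no claim about stochastic matrices. We do not know whether Theorems~\ref{th_cvx} and~\ref{th_pr} are tight.

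\subsubsection*{References}
{\small

[1] L.~Bogolubsky, P.~Dvurechensky, A.~Gasnikov, G.~Gusev, Yu.~Nesterov, A.~Raigorodskii, A.~Tikhonov, M.~Zhukovskii, {\it Learning Supervised PageRank with Gradient-Free Optimization Methods}, arXiv:1411.4282.

[2] L.~Bogolubsky et al., {\it Learning Supervised PageRank with Gradient-Based and Gradient-Free Optimization Methods}, NIPS'16, arXiv:1603.00717.

[3] Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford, {\it Lower bounds for finding stationary points I}, Mathematical Programming, 2020.

[4] C.~Cartis, L.~Roberts, {\it A derivative-free Gauss--Newton method}, Mathematical Programming Computation, 2019.

[5] M.~Derezi\'nski, E.~Epperly, R.~Meyer, {\it The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842.

[6] Yu.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa, A.~Gasnikov, {\it Lower Bounds for Gradient-Free Convex Optimization and Convex-Concave Saddle-Point Problems}, arXiv:2610.00345.

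[7] S.~Ghadimi, G.~Lan, {\it Stochastic first- and zeroth-order methods for nonconvex stochastic programming}, SIAM Journal on Optimization, 2013.

[8] R.~Grazzi, L.~Franceschi, M.~Pontil, S.~Salzo, {\it On the iteration complexity of hypergradient computation}, ICML'20.

[9] O.~G\"uler, {\it New proximal point algorithms for convex minimization}, SIAM Journal on Optimization, 1992.

[10] M.~Herbster, M.~Warmuth, {\it Tracking the best linear predictor}, JMLR, 2001.

[11] K.~Ji, Y.~Liang, {\it Lower bounds and accelerated algorithms for bilevel optimization}, JMLR, 2023.

[12] R.~Jiang, A.~Mokhtari, {\it Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization}, NeurIPS'23.

[13] T.~Keil, L.~Mechelli, M.~Ohlberger, F.~Schindler, S.~Volkwein, {\it A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained parameter optimization}, ESAIM: M2AN, 2021.

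[14] Yu.~Nesterov, V.~Spokoiny, {\it Random gradient-free minimization of convex functions}, Foundations of Computational Mathematics, 2017.

[15] N.~Pierce, M.~Giles, {\it Adjoint recovery of superconvergent functionals from PDE approximations}, SIAM Review, 2000.

[16] A.~Suvorikova, I.~Pavlov, A.~Vasin, G.~Bychkov, A.~Antsiferova, D.~Dvinskikh, A.~Gasnikov, {\it Wall-Clock Complexity for Zeroth-Order Optimization with Tunable Oracle Fidelity}, arXiv:2605.31346.

}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lm_basic}}

Let $A=D_xT$, $B=D_\vp T$ and $l=D_x\ell$ at $(\vp,\pi(\vp))$. Since $\|(I-A)^{-1}\|\le1/\alpha$, both $D\pi=(I-A)^{-1}B$ and $\lambda$ have norm at most $1$. Let primes denote the same objects at $\vp'$. Then
\begin{align*}
D\pi-D\pi'&=(I-A)^{-1}\big(B-B'+(A-A')D\pi'\big),\\
\lambda-\lambda'&=\big(\alpha(l-l')+\lambda'(A-A')\big)(I-A)^{-1}.
\end{align*}
The points $(\vp,\pi)$ and $(\vp',\pi')$ are at distance at most $2|\vp-\vp'|$, so (A2) gives the constant $4$. The formula $Df=D_\vp\ell+\lambda B/\alpha$ shows that $\nabla f$ is $O(1)$-Lipschitz.

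For a solve, first iterate $x:=T(\vp,x)$. Then fix $x$ and iterate $J:=D_\vp T+D_xT\,J$ from $J=0$. The right side is the derivative of $s\mapsto T(\vp+s,x+Js)$ at zero, so it costs $m+1$ calls. Both iterations contract with factor $1-\alpha$ and amplify the error of a step by at most $1/\alpha$. The limit of the second is within $2\|x-\pi(\vp)\|$ of $D\pi(\vp)$, by the identity above. Finally, the value and the gradient of $s\mapsto\ell(\vp+s,x+Js)$ at zero approximate $f(\vp)$ and $\nabla f(\vp)$ with error $O(\|x-\pi\|+\|J-D\pi\|)$. \qed

\subsection{Proof of Lemma~\ref{lm_model}}

Put $\cL(\vp',y)=\ell(\vp',y)+\alpha^{-1}\la\lambda,T(\vp',y)-y\ra$. Its derivative is $O(1)$-Lipschitz, and $D_y\cL(\vp,\pi(\vp))=0$ by the definition of $\lambda$. Moreover,
$$
f(\vp+s)=\cL(\vp+s,\pi(\vp+s)),\qquad f_\lambda(s)=\cL(\vp+s,x+Js).
$$
By Lemma~\ref{lm_basic}, the two state arguments differ by $O(r^2)$. On the segment between them, $D_y\cL=O(r)$. Hence the values differ by $O(r^3)$.

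Now differentiate both expressions in $s$. Changing the point at which $D\cL$ is evaluated costs $O(r^2)$. Replacing $J$ by $D\pi(\vp+s)$ costs $\|D_y\cL\|_*\|J-D\pi(\vp+s)\|=O(r^2)$. This proves the second bound.

For exact $x$ and $J$, both $\rho(0)$ and $D\rho(0)$ vanish. With errors $\alpha r^2$, both are $O(r^2)$. By (A2), $D\rho$ is $O(1)$-Lipschitz, and the remaining claims follow. \qed

\subsection{Proof of Lemma~\ref{lm_trial}}

A trial makes two solves and at most $n+1$ numerical differentiations. For small $c_0$ we have $\nu\le\eta r/200$, which gives the first two outcomes. Recall that $f_\lambda-f_{\tl}=\la\lambda-\tl,\rho\ra$ and $C_0r^2\le\eta/100$.

Consider a mistake inside the loop, and let $e=g/|g|$. By Lemma~\ref{lm_model}, $\la\nabla f_\lambda(s),e\ra\ge0.88\eta$, whereas $|\nabla f_{\tl}(s)|\le0.51\eta$. Thus $\la\lambda-\tl,D\rho(s)e\ra\ge0.37\eta$.

Now suppose that the loop was completed. Each step has length $h=r/n\le\eta/(8C_0)$ and decreases $f_{\tl}$ by at least $0.49\eta h-C_0h^2/2\ge0.4\eta h$. The total decrease is at least $0.4\eta r$. In the case of a mistake, $f$ decreased by at most $0.21\eta r$, so $f_\lambda$ decreased by at most $0.23\eta r$. Thus $\la\lambda-\tl,\rho(s)-\rho(0)\ra\ge0.17\eta r$.

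In both cases, the exact vector $v$ has norm at most $2/3$ and margin at least $\eta/(20C_0r)\ge5c_0\eta/r$. It suffices to compute it with error $\min\{1/3,c_0\eta/r\}$. \qed

\subsection{Proof of Theorem~\ref{th_cvx}}

We use the accelerated proximal point method~[9]. Put
$$
\sigma=\max\{\alpha,\e^{1/5}\}/10,\qquad K=\lceil\sqrt{8\sigma/\e}\,\rceil,\qquad\tau_k=2/(k+2).
$$
Then $\sigma^{-2}=O(K)$. Start from $\vp_0=z_0=0$. For $k=0,\dots,K-1$, set $y_k=(1-\tau_k)\vp_k+\tau_kz_k$ and $F_k=f+\frac\sigma2|\cdot-y_k|^2$. Find $\vp_{k+1}$ with
$$
|\nabla F_k(\vp_{k+1})|\le\sigma/(K+1)^2,
$$
and set $z_{k+1}=z_k+(\vp_{k+1}-y_k)/\tau_k$.

{\it Convergence.} We have $\vp_{k+1}=(1-\tau_k)\vp_k+\tau_kz_{k+1}$. Compare this point with $(1-\tau_k)\vp_k+\tau_k\vp^*$, and write $f^*=f(\vp^*)$. Convexity gives
$$
f(\vp_{k+1})-f^*\le(1-\tau_k)(f(\vp_k)-f^*)-\sigma\tau_k^2\la z_{k+1}-z_k,z_{k+1}-\vp^*\ra+\frac{\sigma\tau_k|z_{k+1}-\vp^*|}{(K+1)^2}.
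$$
Divide by $\sigma\tau_k^2$ and sum, using $\tau_0=1$, $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$ and $\sum_k1/\tau_k\le(K+1)^2/2$. With $d=\max_k|z_k-\vp^*|$, we obtain
$$
\frac{f(\vp_{k+1})-f^*}{\sigma\tau_k^2}+\frac{|z_{k+1}-\vp^*|^2}2\le\frac{1+d}2.
$$
Hence $d\le2$ and $f(\vp_K)-f^*\le6\sigma/(K+1)^2\le\e$. Also, $|\vp_k-y_k|$ and $|\vp_{k+1}-y_k|$ are at most $4\tau_k$. Therefore
\begin{equation}\label{start}
|\nabla F_k(\vp_k)|\le17\sigma/(k+1)\quad\text{for }k\ge1.
\end{equation}

{\it Cost.} Write $l=\ln\frac1{\alpha\e}$. For $k=0$, we have $|\nabla F_0(0)|=O(1)$, and the ordinary gradient method needs $O(l/\sigma)$ solves.

For $k\ge1$, start at $\vp_k$ and halve the bound~\eqref{start} $O(l)$ times. To pass from $2\eta$ to $\eta$, run trials for $F_k$ with target $\eta$ and radius $r=\min\{\eta/\sigma,\sqrt{c_0\eta}\}$ until the outcome is stationary. The quadratic term changes only the constant $C_0$ and does not change the adjoint. So we keep one vector $w$ throughout, with $\theta=c_0\sigma$.

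By strong convexity, a halving starts with a gap at most $2\eta^2/\sigma$. Thus it has at most $16\eta/(\sigma r)=O(1+(\sigma k)^{-1/2})$ successes, and the anchor travels at most $17\eta/\sigma$. By~\eqref{start}, the total distance is $O(\sum_k1/k)=O(l)$. Lemma~\ref{lm_learn} then allows $O(l\sigma^{-2})$ mistakes. Altogether there are $O(Kl)$ trials. Each costs $O(ml/\alpha)$ calls, since $r/\eta\le1/\sigma\le10/\alpha$. \qed

\subsection{Proof of Theorem~\ref{th_pr}}

All queries lie in the ball $\|x\|_1\le10$. There $T$ contracts with factor $1-\alpha$, and the other bounds in (A1) and (A2) hold up to absolute factors. So Lemmas~\ref{lm_basic}--\ref{lm_trial} hold with other constants. We make all accuracies $e^{-\Lambda}$ times smaller, which multiplies the cost of a solve by $O(\Lambda)$. It remains to replace Lemma~\ref{lm_learn}.

In the series $\pi=\sum_t\alpha(1-\alpha)^t(P^T)^t\pi^0$, the gradient of each entry of the $t$-th term is at most $1+\alpha t$ times that entry. Splitting the series at $\alpha t=2\Lambda$ gives
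$$
|\nabla\pi_i|\le(1+2\Lambda)\pi_i+O(\Lambda e^{-2\Lambda})=O(\Lambda)\pi_i.
$$
Put $\mu=\pi^0+\pi$. Then $\sum_i\mu_i=2$, $\mu_i\ge e^{-\Lambda}$ and $|\nabla\mu_i|=O(\Lambda)\mu_i$. Let $J_j$ be the rows of $J$. For $|s|\le1$,
$$
\|\nabla^2\rho_i(s)\|\le\pi_i^0(\vp+s)+\sum_jP_{ji}(\vp+s)\big(|x_j+J_js|+2|J_j|\big)=O(\Lambda)\mu_i(\vp).
$$
Here we used $P^T\pi\le2\pi$ and the fact that the entries of $\pi^0$ and $P$ change by a factor at most $e$ over distance $1$. Also, $\rho_i(0)$ and $\nabla\rho_i(0)$ are $O(r^2)\mu_i$. Hence every mistake satisfies $|v_i|=O(\Lambda)\mu_i$.

Start from $\tl=0$. After a mistake, add $\gamma v_i/\mu_i$ to $\tl_i$ and clip the result to $[-1,1]$, where $\gamma=c\theta/\Lambda^2$. The vector $\mu$ is obtained from the solve and from $\pi^0=T(\vp,0)/\alpha$. We compute it with relative error at most $\theta/10$, which amounts to changing $v$ while keeping a margin at least $\theta/2$. The potential
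$$
\sum_i\mu_i(\vp)(\lambda_i(\vp)-\tl_i)^2\in[0,8]
$$
is $O(\Lambda)$-Lipschitz in $\vp$. A mistake decreases it by at least $\gamma\theta-O(\gamma^2\Lambda^2)\ge\gamma\theta/2$. So there are $O(\Lambda^3(1+d)\theta^{-2})$ mistakes. The proofs of Theorems~\ref{th_up} and~\ref{th_cvx} now apply. \qed

\subsection{The hard objective}

Let $k=\lfloor(m-1)/2\rfloor$ and write $\vp=(a,b,\tau)\in\R^k\times\R^k\times\R$, ignoring a possible spare coordinate. Fix orthonormal vectors $u_1,\dots,u_K\in\R^k$ and keys $v_0,\dots,v_{K-1}\in\R^k$. Fix also the following functions with Lipschitz derivatives.
\begin{itemize}
\item $S$ is odd, $S=0$ on $[0,1]$, $S'>0$ on $(1,2)$, and $S=1$ on $[2,\infty)$.
\item $h\ge0$ is nondecreasing, $h'=1$ on $[-2,2]$, and $h'=0$ outside $[-3,3]$.
\item $\kappa$ is nondecreasing, $\kappa=0$ on $(-\infty,1/4]$, and $\kappa=1$ on $[2/5,\infty)$.
\item $\omega\ge0$ vanishes outside $[0,1]$ and equals $1$ on $[1/4,3/4]$.
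\item $\Theta(t)=\int_{-\infty}^t(1-|y|)_+\,dy$.
\item $\beta(b)=\frac b{|b|}\int_0^{|b|}\min\{1,(2-y)_+\}\,dy$ for $b\in\R^k$.
\end{itemize}
The map $\beta$ is the identity on the unit ball, and $|\beta|\le3/2$. For $1<|b|<2$, its derivative has radial eigenvalue $2-|b|$ and tangential eigenvalue at least $3/4$. For $|b|\ge2$, the radial eigenvalue is zero.

Put $R=6\sqrt K$, $z_i=\la u_i,R\beta(a/R)\ra$ and $o_i=S(z_i)^2$. Extend this by $o_i=1$ for $i\le0$ and $o_i=0$ for $i>K$. For $0\le j<K$, put
$$
g_j(\vp)=\omega(\tau-j)\,o_j\,\beta(b),\qquad\kappa_j=\kappa(\la v_j,\beta(b)\ra).
$$
Define
\begin{align*}
Q&=\tau+2\sum_{i\le0}(1-\Theta(\tau-i))-2\sum_{i=1}^Ko_i\Theta(\tau-i),\\
F_0&=C_1Q-C_2\sum_{i=1}^KS(z_i)-\sum_{i=1}^{K-1}o_{i+1}h(z_i)-\sum_{j=0}^{K-1}\omega(\tau-j)o_j\kappa_jh(z_{j+1})\\
&\qquad+\tfrac12(|a|-R)_+^2+\tfrac12(|b|-1)_+^2,\\
F&=F_0-\sum_{j=0}^{K-1}\la v_j,g_j\ra,
\end{align*}
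where first $C_1$ and then $C_2$ are chosen large enough. The variable $\tau$ is a clock that follows the number of directions found. The direction $u_{j+1}$ becomes visible when $b$ points towards the key $v_j$.

\begin{Lm}\label{lm_hard}
Suppose that $0.9\le|v_j|\le1.1$ for all $j$. Then $\nabla F_0$ and $\nabla F$ are $O(1)$-Lipschitz, and $F(0)-\inf F=O(K)$. The map $(g_j)_j$ has an $O(1)$-bounded and $O(1)$-Lipschitz derivative in the norm $\sum_j|g_j|$. Finally, $|\nabla F|>c_1$ whenever $|z_K|\le1$.
\end{Lm}

\begin{proof}
First treat $z$ as an independent variable. The second derivative in $z$ is tridiagonal with bounded entries. At any point, only $O(1)$ summands vary with $b$ or $\tau$, and their second derivatives are bounded. The gradient in $z$ has norm $O(\sqrt K)$, while $a\mapsto z$ is $1$-Lipschitz with an $O(1/R)$-Lipschitz derivative. This proves the smoothness of $F_0$ and $F$. The claim on $(g_j)_j$ holds because the $g_j$ are nonzero on disjoint intervals of $\tau$. The sum of the first two terms of $Q$ is nonnegative and equals $1$ at zero. The quadratic penalties are nonnegative, and the other $O(K)$ summands are bounded. This gives the bound on the gap.

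Now suppose that $|z_K|\le1$ and $|\nabla F|\le c_1$ for a small $c_1$. Let $\partial_i$ denote the partial derivative of $F$ in $z_i$. It vanishes for $|z_i|\ge3$. The coefficient of $o_i$ in $F$ is bounded, so for large $C_2$,
\begin{equation}\label{partial}
-\partial_i\ge S'(z_i)+h'(z_i)\big(o_{i+1}+\omega(\tau-i+1)\,o_{i-1}\kappa_{i-1}\big).
\end{equation}

If $|a|\ge2R$, then the radial derivative in $a$ is at least $R$. So $|a|<2R$. Put $y=\sum_i\partial_iu_i$. If $|a|\le R$, then $\nabla_aF=y$. Otherwise $|\la y,a/|a|\ra|\le3\sqrt K|y|/R=|y|/2$, so the tangential part of $\nabla_aF$ has norm at least $|y|/2$. In both cases, $|\partial_i|\le2c_1$ for all $i$.

By~\eqref{partial}, $S'(z_i)\le2c_1$. For small $c_1$, each index is therefore either {\it off}, with $o_i\le0.01$, or {\it on}, with $o_i\ge0.99$. If $i$ is off, then $h'(z_i)=1$, and~\eqref{partial} shows that $i+1$ is off. The index $K$ is off. Hence the indices that are on are exactly $i\le j$, for some $0\le j<K$.

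We have $\partial_\tau F=C_1(1-2\bar o(\tau))+O(1)$, where $\bar o$ is the piecewise linear interpolant of $(o_i)$ and the last term does not depend on $C_1$ or $C_2$. For large $C_1$, this forces $|\bar o(\tau)-1/2|\le0.05$. So $\tau-j\in[1/4,3/4]$ and $\omega(\tau-j)=1$. Then~\eqref{partial} for $i=j+1$ gives $\kappa_j<1$, so $\la v_j,\beta(b)\ra<2/5$.

Finally,
$$
\nabla_bF=-t\,D\beta(b)v_j+(|b|-1)_+\,b/|b|,
$$
where $t=o_j(1+\kappa'h)\ge0.99$. For $|b|\le1$, its norm is at least $0.89$. For $|b|\ge2$, its radial part is at least $1$. For $1<|b|<2$, the cosine of the angle between $b$ and $v_j$ is below $1/2$. If this cosine is at least $-1/2$, the tangential part exceeds $0.5$. Otherwise the radial part is at least $0.44(2-|b|)+|b|-1\ge0.44$. Each case contradicts $|\nabla F|\le c_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_low}}

We prove the bound for each term of~\eqref{main} separately, starting with the second. The output of the method is counted as its last query. Put
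$$
r=\left(\frac{\e}{c_1c_2c_3}\right)^{\frac q{2q-1}},\quad L=r^{1-1/q},\quad K=\left\lfloor\frac{c_4\Delta}{\e r}\right\rfloor,\quad n_0=\left\lfloor\frac{c_5k}\alpha\right\rfloor,\quad N=\left\lfloor\frac{Kn_0}2\right\rfloor,
$$
with small constants $c_2,\dots,c_5$. For small $\e$, we have $\e\le r\le1$ and $1\le K\le\Delta\e^{-2}$. The number $N$ has the order of the second term. We show that $N$ queries do not suffice.

\paragraph{Step 1. The delay line.}
Let $\zeta=1-\alpha$, $H=\lceil1/\alpha\rceil$ and $n=N+2H$. Note that $1/8\le\zeta^H\le1/2$. Let $Y$ be the Euclidean space of sequences $y=(y_{-H+1},\dots,y_n)$ with entries in $\R^k$, and write $y^+=(y_1,\dots,y_n)$. Let $U$ be the forward shift on $Y$, which inserts a zero and drops $y_n$. For $g\in\R^k$, let $Eg\in Y$ equal $\sqrt\alpha\,g$ at positions $i\le0$ and zero elsewhere. Then $\|U\|\le1$ and $\|E\|\le2$. The solution of $y=\zeta Uy+\alpha Eg$ satisfies
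\begin{equation}\label{steady}
y_i=\sqrt\alpha\,(1-\zeta^H)\zeta^ig\qquad(i\ge1).
\end{equation}

Define an operator $G$ on $(\R^k)^n$ by $(Gy^+)_l=\alpha\sum_{i\ge l}\zeta^iy_i$. Then $VG=\zeta GV$. For the vector~\eqref{steady}, we have $Gy^+=e\otimes g$, where
$$
e_l=\alpha^{3/2}(1-\zeta^H)\sum_{i=l}^n\zeta^{2i}=\frac{\sqrt\alpha\,(1-\zeta^H)}{2-\alpha}\big(\zeta^{2l}-\zeta^{2n+2}\big).
$$
For $l\le H$, the sum is at least $H\zeta^{4H}$, so $|e|\ge c$. Apply Lemma~\ref{lm_trace} with $t=\zeta^2$ and $t=1$. The triangle inequality gives
\begin{equation}\label{info}
|e|^2_\M\le4\alpha\dim\M\qquad\text{whenever }V\M\subset\M.
\end{equation}

\paragraph{Step 2. The random model.}
Choose the following objects independently, with $j=0,\dots,K-1$:
\begin{itemize}
\item a uniformly random orthonormal system $u_1,\dots,u_K$;
\item Gaussian vectors $\xi_j\sim\mathcal N(0,I/k)$ in $(\R^k)^n$;
\item uniformly random linear isometries $W_j:Y\to\R^D$, where $D$ is large.
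\end{itemize}
Define the keys and the readout functionals by
$$
v_j=|e|^{-1}\sum_le_l(\xi_j)_l,\qquad d_j(y)=|e|^{-1}\la\xi_j,Gy^+\ra.
$$
Then $v_j\sim\mathcal N(0,I/k)$, and $d_j$ takes the value $\la v_j,g\ra$ on~\eqref{steady}. Both $\|G\|^2$ and $\E|G^T\xi_j|^2$ are at most $\alpha^2\sum_ii\zeta^{2i}\le1$. By Gaussian concentration, with probability at least $1-3K\exp(-ck)$,
\begin{equation}\label{good}
0.9\le|v_j|\le1.1\quad\text{and}\quad\|d_j\|=O(1)\qquad\text{for all }j.
\end{equation}

The state space is $(\R^D)^K$ with the norm $(\sum_j|x_j|^q)^{1/q}$. Write $y^{(j)}=W_j^Tx_j$. Let $\bar h=h-h(0)$, and let $\chi$ be a smooth function that equals $1$ on $[0,2]$ and vanishes outside $[-1,3]$. From now on, $a,b,\tau,z$ refer to the point $\vp/r$. Define
\begin{align*}
T_j(\vp,x)&=W_j\big(\zeta Uy^{(j)}+\alpha c_2r^2Eg_j(\vp/r)\big),\\
\ell(\vp,x)&=c_2c_3Lr^2F_0(\vp/r)-c_3\sum_{l\ge0}\chi(r\tau-l)\,\bar h\Big(L\sum_{j:\lfloor rj\rfloor=l}d_j(y^{(j)})\Big).
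\end{align*}

Assume~\eqref{good}. By Lemma~\ref{lm_hard}, $T$ satisfies (A1) and (A2) for small $c_2$. Each inner sum in $\ell$ has at most $2/r$ terms. By H\"older's inequality, the argument of $\bar h$ is a linear functional of $x$ with norm $O(Lr^{-(1-1/q)})=O(1)$. Also, $r\tau$ is a coordinate of $\vp$, and at most four factors $\chi$ are nonzero at a point. So $\ell$ satisfies (A1) and (A2) for small $c_3$.

At the fixed point, $d_j(y^{(j)})=c_2r^2\la v_j,g_j\ra$. This is nonzero for at most one $j$. For that $j$, the corresponding factor $\chi$ equals $1$ and $\bar h$ acts as the identity. Thus
$$
f(\vp)=c_2c_3Lr^2F(\vp/r)=(\e r/c_1)F(\vp/r).
$$
Since $\pi(0)=0$, (A3) holds for small $c_4$. By Lemma~\ref{lm_hard}, $|\nabla f|>\e$ whenever $|z_K|\le1$.

\paragraph{Step 3. A reference oracle.}
This oracle works in phases $j=0,\dots,K-1$. Phase $j$ ends with its first query for which $\la v_j,\beta(b)\ra>1/4$. During the phase, the oracle keeps a subspace $\K\subset Y$. Initially, $\K$ consists of all sequences supported on positions $i\le0$. The oracle evaluates the formulas for $T$ and $\ell$ with the following replacements:
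\begin{itemize}
\item $S(z_i)$ and $y^{(i)}$ are replaced by zero for all $i>j$;
\item $y^{(j)}$ is replaced by its orthogonal projection $y$ on $\K$.
\end{itemize}
It then adds $Uy$ to $\K$.

The answers in phase $j$ do not depend on $\xi_i$, $W_i$ or $u_{i+1}$ for $i>j$. The vector $u_{j+1}$ enters only through the term containing $\kappa_j$, which vanishes before the last answer of the phase.

We check that, with high probability, all answers are admissible. The queries made before phase $i$ are independent of $u_i$ given $u_1,\dots,u_{i-1}$. Since $|R\beta(a/R)|\le9\sqrt K$, concentration on the sphere gives, for each such query,
$$
\Pr(|z_i|>1)\le2\exp\big(-(k-K)/(162K)\big).
$$
By the assumption on $m$, the sum over $N$ queries and $K$ indices is less than $0.01$. Outside this event, the replacement of $S(z_i)$ changes nothing.

Up to the end of phase $j$, the answers depend on $W_j$ only through its restriction to $\K$, where we put $\K=\{0\}$ before that phase. Each vector added to $\K$ is determined by the query and the previous restriction. Condition on the history, on this restriction and on all other random objects. Then $W_j$ maps $\K^\perp$ by a uniformly random isometry into $(W_j\K)^\perp$. Hence the discarded part of $W_j^Tx_j$ has mean square at most
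$$
|x_j|^2\dim Y/(D-\dim Y).
$$
For large $D$, Markov's inequality shows that, with probability at least $0.99$, every discarded part has norm at most $\delta|x_j|$. Under~\eqref{good}, $T$ and $\ell$ are $1$-Lipschitz in $(y^{(j)})_j$. So the errors are at most $\delta\|x\|$.

\paragraph{Step 4. Phases are long.}
Call a phase {\it short} if it ends within $n_0$ queries. We show that phase $j$ is short with probability at most $1/8$. Fix all randomness except $\xi_j$. This determines the history before the phase. Continue the phase with the term containing $\kappa_j$ deleted and without the stopping rule. This does not change the queries up to the actual end of the phase.

After $t$ queries of the phase, let $\K_t^+=\{y^+:y\in\K\}$. This space has dimension at most $t$ and is supported on the first $t$ positions. It is $V$-invariant by induction: $y_n=0$ for $y\in\K$, so $V(Uy)^+=y^+$. Since $VG=\zeta GV$, the space $\M_t=G\K_t^+$ is $V$-invariant too.

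The first $t$ answers, the next query and $\M_{t+1}$ are determined by the successively revealed projections of $\xi_j$ on $\M_1,\dots,\M_t$. Given these, the component of $\xi_j$ in $\M_t^\perp$ is centered Gaussian with covariance $I/k$. Let $\hat v_t$ be the conditional mean of $v_j$. The conditional covariance of $v_j$ is at most $I/k$ and has trace $1-|e|^2_{\M_t}/(k|e|^2)$. By~\eqref{info},
\begin{equation}\label{mean}
\E|\hat v_t|^2=\frac{\E|e|^2_{\M_t}}{k|e|^2}\le\frac{C\alpha t}k.
\end{equation}

The sequence $\hat v_t$ is a martingale. For small $c_5$, Doob's inequality gives $\max_{t\le n_0}|\hat v_t|\le1/12$ with probability at least $15/16$. On this event, the next query has $\la\hat v_t,\beta(b)\ra\le1/8$. The remainder $\la v_j-\hat v_t,\beta(b)\ra$ is conditionally centered Gaussian with variance at most $9/(4k)$. It exceeds $1/8$ at one of the $n_0$ queries with probability at most $n_0\exp(-k/288)\le1/16$. This proves the claim.

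\paragraph{Step 5. Conclusion.}
If all $K$ phases end within $N$ queries, then at least $K/2$ of them are short. By Step 4 and Markov's inequality, this has probability at most $1/4$. Hence, with probability at least $2/3$, the following hold together: \eqref{good} is true, all reference answers are admissible, and the output has $|z_K|\le1$.

Let the actual oracle return the reference answers as long as they are defined and admissible, and exact answers afterwards. By averaging, there is a model satisfying~\eqref{good} on which the method fails with probability at least $2/3$. This proves the bound for the second term.

For the first term, keep the state space and take
$$
T=0,\qquad\ell=c_3r^2F(\vp/r),\qquad r=\e/(c_1c_3),
$$
with $K=\lfloor c_4\Delta/(\e r)\rfloor$ and independent keys $v_j\sim\mathcal N(0,I/k)$. The reference oracle now only replaces $S(z_i)$. Before phase $j$ ends, an answer depends on $v_j$ only through the single number $\la v_j,\beta(b)\ra$. So~\eqref{mean} becomes $\E|\hat v_t|^2\le t/k$. Steps 3--5 apply with $n_0=\lfloor c_5k\rfloor$ and give the bound $cm\Delta\e^{-2}$. \qed

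\end{document}
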